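# Identification and Minimax Estimation of Conditional Average Partial Causal Effects from Unlinked Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sample instrumental variable methods are used when treatment and outcome are recorded on different subjects. We ask whether they can reveal how the effect of a continuous treatment varies with $d$ covariates that are absent from the outcome sample. Kawakami, Kuroki and Tian (2024) stated that completeness of the instrument suffices, and we show that it does not. For first stages that are linear in the instruments, we give a necessary and sufficient condition, which requires $d+1$ instruments. We then determine the minimax rate for the conditional average partial causal effect (CAPCE):

$$N^{-\beta/(2\beta+2a+2d+3)}+R_N^{-1}.$$

Here $\beta$ is the smoothness of CAPCE, $a$ is the order of the first-stage noise, and $R_N$ is the $(1-1/N)$-quantile of the norm of the instrument. Each unlinked covariate therefore counts twice. No choice of instruments improves the first term, whatever their number and however nonlinearly they shift the treatment. A linear first stage with $d+1$ Student instruments attains it.

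## 1 Introduction

Instrumental variable (IV) data often come in two pieces (Angrist and Krueger, 1992). One sample records the instrument $Z$, the treatment $X$ and covariates $W$. Another records only $Z$ and the outcome $Y$. This is typical of Mendelian randomization, where outcome studies are seldom stratified by the covariates of interest.

Kawakami et al. (2024) proposed to learn heterogeneous effects from such data. Their target is the *conditional average partial causal effect (CAPCE)* $\mathbb E[\partial_xY_x\mid w]$. Their Theorem 3.1 states that CAPCE is identifiable from $\mathbb P(X,W\mid Z)$ and $\mathbb P(Y\mid Z)$ under separability and completeness. This would let one learn who benefits from a treatment without ever seeing a subject's covariates and outcome together. The statement is false, as Example 1 shows. The questions behind it remain: when is this possible, and at what cost?

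In this paper, we answer both questions for first stages $X=\alpha(W)+\pi(W)^\top Z+V$, where $\alpha$, $\pi$ and the confounded noise $V$ are nonparametric. With completeness and instruments of full support, CAPCE is identifiable exactly when the *direction* of $\pi(w)$ determines $w$. For $d$ continuous covariates and smooth $\pi$, this takes $d+1$ instruments.

We then find the minimax rate, with no logarithmic gap. It has two terms.

- The first is the rate for linked data with $d$ replaced by $2d$. Its lower bound holds for every first stage $X=m(Z,W)+V$ and every instrument space, so it is a cost of unlinking itself.
- The second is the reciprocal of the typical largest instrument value in the sample. It does not depend on smoothness. For Gaussian instruments it is $(\log N)^{-1/2}$.

Finally, we construct an estimator that attains the rate while learning the first stage from data. It inverts a Radon-type transform, using a different covariate bandwidth at each frequency of the treatment. All proofs are in the appendices.

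## 2 Notation and Background

Write $\langle t\rangle=(1+|t|^2)^{1/2}$ and $\mathcal Fb(\zeta)=\int b(z)e^{i\zeta^\top z}dz$. Densities are denoted by $p_Z$ and $p_W$. The letters $c,C$ denote positive constants that do not depend on the sample sizes.

**Hölder norm.** Let $\ell$ be the largest integer strictly below $s$. The norm $\|f\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. The $L^2$ Sobolev space of order $J$ is $H^J$.

**IV model with covariates.** We use the separable structural causal model (SCM) of Kawakami et al. (2024), with $W\in\mathbb R^d$ and $Z\in\mathbb R^k$:

$$Y:=f_Y^1(X,W,u_Y)+f_Y^2(W,H,u_Y),\quad X:=f_X(Z,W,H,u_X),\quad W:=f_W(H,u_W).\tag{1}$$

Here $H$ is an unmeasured confounder, and $Z,H,u_X,u_Y,u_W$ are mutually independent. The functions $f_Y^1$ and $\partial_xf_Y^1$ are bounded, and $Y$ is integrable. Put $g(x,w)=\mathbb E f_Y^1(x,w,u_Y)$. Then CAPCE is $\tau=\partial_xg$, and

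$$\mu(z):=\mathbb E[Y\mid Z=z]=\mu_0+\mathcal Kg(z),\qquad \mathcal Kg(z):=\mathbb E[g(X,W)\mid Z=z],\tag{2}$$

for a constant $\mu_0$. The integral equation of Kawakami et al. (2024) is (2), differenced in $z$ and integrated by parts.

**First stages.** The *first stage* is the part of (1) that generates $(Z,W,X)$. We use three forms, in which $V$ is any function of $(W,H,u_X)$:

- *index:* $X=f(\pi(W)^\top Z,W,H,u_X)$;
- *additive:* $X=m(Z,W)+V$;
- *linear:* $X=\alpha(W)+\pi(W)^\top Z+V$.

A linear first stage has both of the other forms. Every first stage with a scalar instrument has the index form.

**Unlinked samples.** We observe $N_1$ i.i.d. copies $\mathcal D^{(1)}$ of $(X,W,Z)$ and, independently, $N$ i.i.d. copies $\mathcal D^{(2)}$ of $(Y,Z)$.

**Related work.** Wong (2022) and Kawakami et al. (2023) studied average partial effects without covariates. The theory of nonparametric IV regression (Newey and Powell, 2003; Hall and Horowitz, 2005; Chen and Christensen, 2018; Shen et al., 2025) takes conditioning covariates to be observed with the outcome. Two-sample IV theory mostly concerns linear effects (Zhao et al., 2019; Schur et al., 2026). For regressors missing from the outcome sample, Cross and Manski (2002) and D'Haultfœuille et al. (2022) derived identified sets, for discrete regressors and for partially linear models respectively.

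The closest ideas come from random coefficient models. Hoderlein et al. (2010) estimated a coefficient density by Radon inversion. Gautier and Hoderlein (2015) used several instruments to identify effects of a binary treatment conditional on first-stage coefficients, with treatment and outcome observed together. Our sufficiency proof uses the same geometry. Holzmann and Meister (2020) showed how the tail of a single regressor governs the minimax rate for a coefficient density. Their rate deteriorates as soon as the regressor has finite variance, whereas the threshold for CAPCE lies further out.

The effective dimension $2d+1$ is familiar from tomography in $\mathbb R^{d+1}$ (Korostelev and Tsybakov, 1993), and a similar doubling occurs under local privacy (Duchi et al., 2018). To our knowledge, neither a minimax rate for heterogeneous effects from unlinked IV samples nor a lower bound over all instruments was previously available.

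## 3 Identification of CAPCE

**Definition 1.** CAPCE is *identifiable* under a first stage if any two SCMs (1) that induce its law $\mathbb P(Z,X,W)$ and share $\mathbb P(Y\mid Z)$ have the same $\tau(\cdot,w)$ for almost every $w$.

**Example 1.** Let $Z,H,E$ be standard normal and let $W$ be uniform on $[-1,1]$, all independent. Set

$$X:=Z+H+E,\qquad Y:=\pm W\sin X+H.$$

Both SCMs satisfy Assumptions 3.1 and 3.2 of Kawakami et al. (2024). They share $\mathbb P(X,W\mid Z)$. They also share $\mathbb P(Y\mid Z)$, because $W$ is symmetric and independent of $(X,H,Z)$. Their CAPCEs are $w\cos x$ and $-w\cos x$.

In this example all subgroups respond to the instrument in the same way. The next condition excludes that.

**Definition 2.** The map $\pi$ *separates* the covariates if $w\mapsto\operatorname{span}\pi(w)$ is injective on a Borel set of $\mathbb P_W$-measure one.

**Assumption 3.1.** The first stage has the index form, and:

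1. $Z$ has an almost everywhere positive density on $\mathbb R^k$.
2. For almost every $w$, if $\phi$ is bounded and continuous and $t\mapsto\mathbb E[\phi(f(t,w,H,u_X))\mid W=w]$ is almost everywhere constant, then $\phi$ is constant.

The second condition is bounded completeness within each subgroup.

**Theorem 3.1 (Identification).** *Suppose that $\pi(W)\ne0$ almost surely.*

*(a) Under Assumption 3.1, CAPCE is identifiable if $\pi$ separates the covariates.*

*(b) If the first stage is linear and $\pi$ does not separate the covariates, then two SCMs with this first stage share $\mathbb P(Y\mid Z)$ and have opposite, nonzero CAPCEs.*

*(c) If $W$ has a positive density on an open set where $\pi$ is continuously differentiable, separation requires $k\ge d+1$. The map $\pi(w)=(1,w)$ separates with $k=d+1$.*

**Remark.** Equation (2) is valid, and what fails in Example 1 is uniqueness of its solution. Theorem 3.1′ of Kawakami et al. (2024), which uses $\mathbb P(Y\mid Z,W)$, is unaffected. Their simulations use a linear first stage with $k=d=1$, so parts (b) and (c) apply to it. Their choice of the derivative as target is essential here. Adding a mean-zero function of $w$ to $g$ leaves $\mathcal Kg$ unchanged, so by Lemma A.2 unlinked samples never identify the level $\mathbb E[Y_x\mid w]$.

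## 4 Estimation of CAPCE

Let $W\in[0,1]^d$ with $d\ge1$. Fix $\beta>0$, $a>0$ and constants $L,L_0,L_1,\ldots\ge1$. Define

$$s=\beta+1,\qquad D=2\beta+2a+2d+3,\qquad \nu_*=D/\beta,$$

$$R_N=\inf\{R\ge1:\mathbb P(|Z|>R)\le1/N\}.$$

The *risk* of $\hat\tau$ is $\{\mathbb E\int_\Omega(\hat\tau-\tau)^2\}^{1/2}$, where $\Omega=[-1,1]\times[1/4,3/4]^d$. For an additive first stage, put

$$\Phi(\xi,w)=p_W(w)\,\mathbb E[e^{i\xi V}\mid W=w].$$

**Assumption 4.1 (Outcome).** $\|g\|_{C^s(\mathbb R\times[0,1]^d)}\le L$ and $\mathbb E[Y^2\mid Z]\le L$.

**Assumption 4.2 (Noise of order $a$).** $\mathbb E[V\mid W]=0$, and for all $\xi$, $w$ and $j\ge0$,

$$|\Phi(\xi,w)|\ge L^{-1}\langle\xi\rangle^{-a},\qquad \|\partial_\xi^j\Phi(\xi,\cdot)\|_{C^s}\le L_j\langle\xi\rangle^{-a-j}.$$

**Assumption 4.3 (Separation).** The first stage is linear, $\|\alpha\|_{C^{s+1}}\le L$, $\|\pi\|_{C^{s+1}}\le L$, $|\pi|\ge1/L$, and $\sin\angle(\pi(w),\pi(w'))\ge|w-w'|/L$.

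**Assumption 4.4 (Instrument).** $L^{-1}q(|z|)\le p_Z(z)\le Lq(|z|)$, where $q$ is positive and nonincreasing and $t\mapsto\log q(e^t)$ is concave.

Assumption 4.2 is a version of the ordinary smooth condition of deconvolution (Fan, 1991). It holds with $a=2$ when $p_W$ is smooth and positive and $V$ given $W$ is Laplace with a smooth positive scale. Assumption 4.3 quantifies Definition 2. Assumption 4.4 covers Student, exponential and Gaussian tails.

### 4.1 Lower Bounds

**Theorem 4.1 (Lower bounds).** *Fix a first stage, which the estimator may know. For large $N$, the worst risk of any estimator over outcome equations satisfying Assumption 4.1 is at least:*

*(a) $cN^{-\beta/D}$, if the first stage is additive and $|\Phi(\xi,w)|\le L_0\langle\xi\rangle^{-a}$. The instrument may take values in any measurable space, and $m$ may be any measurable function. Both may depend on $N$, and $c$ depends only on $(\beta,a,d,L,L_0)$. For an arbitrary first stage with $p_W\le L_0$, the bound holds with $a=0$.*

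*(b) $c/R_N$, under Assumptions 4.2 and 4.3.*

*(c) $cN^{-s/(2s+2\kappa)}/R_N$, if the first stage is additive, Assumption 4.2 holds, and $\|m(z,\cdot)\|_{C^\kappa}\le C\langle z\rangle$ for an integer $\kappa\ge1$.*

To interpret (a), consider a covariate cell of side $h$. A linked sample contains $Nh^d$ outcomes from that cell. An unlinked sample contains $N$ outcomes in which the cell's signal is diluted by $h^d$, so the information is of order $Nh^{2d}$.

To interpret (b), consider an effect $v(w)$ that is constant in $x$. It moves $\mu$ only through the $k$ numbers $\mathbb E[v(W)\pi(W)]$. The rest of $v$ becomes visible only at treatment values so large that the bounded function $g$ must bend.

Part (c) shows that this obstacle is not due to linearity. With Gaussian or bounded instruments, a first stage satisfying its condition for every $\kappa$ allows no polynomial rate.

### 4.2 Tomographic CAPCE Estimator

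Fix a target $(x,w)\in\Omega$. Set

$$\epsilon=\max\{N^{-\beta/D},R_N^{-1}\},\qquad h=\epsilon^{1/\beta},\qquad\Lambda=\{2^j:j\in\mathbb Z\}\cap[\epsilon,1/h].$$

**Frequency bands.** Let $\chi_0$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. The function

$$M_\lambda(\xi)=i\xi\{\chi_0(\xi/\lambda)-\chi_0(2\xi/\lambda)\}$$

represents differentiation on the band $I_\lambda=\{\lambda/2\le|\xi|\le2\lambda\}$. Let $K$ be a smooth kernel supported in the unit ball of $\mathbb R^d$, with integral one and vanishing moments of orders $1,\ldots,\ell$. Write $K_h=h^{-d}K(\cdot/h)$. Band $\lambda\in\Lambda$ receives the covariate bandwidth

$$h_\lambda=c_1(\epsilon/\lambda)^{1/s}\sigma_\lambda^\delta,\qquad\sigma_\lambda=\max(1,\lambda)(\epsilon/\lambda)^{1/s}.\tag{3}$$

Here $\delta=\min\{\beta/2,\,1/\beta,\,a/(2d+1+\nu_*)\}$, and $c_1$ is a small constant fixed in Appendix C. Angular windows that depend on frequency also appear in curvelet tomography (Candès and Donoho, 2002). The widths (3) are chosen so that only instrument values with $|z|\le1/\epsilon$ are needed.

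**Stage 1.** Keep the observations of $\mathcal D^{(1)}$ with $|Z_i|\le1$ and split them into halves.

On the first half, use the observations with $|W_i-w|\le h$. Regress $X$ on the products of $(1,Z)$ with the monomials in $(W-w)/h$ of degree at most $\ell$. Project the coefficients onto a fixed ball that contains the true Taylor coefficients. This gives polynomials $\hat\alpha(\cdot)$ and $\hat\pi(\cdot)$.

On the second half, let $\tilde\Phi(\xi)$ be the average of

$$K_h(W_i-w)\exp\big(i\xi\{X_i-\hat\alpha(W_i)-\hat\pi(W_i)^\top Z_i\}\big).$$

Let $\hat\Phi_\lambda$ be a nearest point to $\tilde\Phi$ in $L^2(I_\lambda)$ among smooth functions $\Psi$ satisfying

$$\Psi(-\xi)=\overline{\Psi(\xi)},\qquad|\Psi|\ge L^{-1}\langle\xi\rangle^{-a},\qquad|\Psi^{(j)}|\le L_j\langle\xi\rangle^{-a-j}\quad(j\ge0).$$

This class is compact by the Arzelà–Ascoli theorem, so a nearest point exists and can be chosen measurably.

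**Stage 2.** Form the $k\times k$ matrix $\hat P=[\hat\pi(w),\nabla\hat\pi(w),O]$, where the columns of $O$ are orthonormal and orthogonal to the first $d+1$ columns. Put $\tilde z=\hat P^\top z-(x-\hat\alpha(w))\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. Define real functions $b_\lambda$ by

$$\mathcal Fb_\lambda(\xi,\eta,\eta^\perp)=A_\lambda(\xi)\,K_{h_\lambda}(\eta/\xi)\,\chi_0\!\left(\frac{|\eta^\perp|}{|\xi|h_\lambda}\right),\qquad A_\lambda=M_\lambda/\hat\Phi_\lambda,\tag{4}$$

for $(\xi,\eta,\eta^\perp)\in\mathbb R\times\mathbb R^d\times\mathbb R^{k-d-1}$. Let

$$b(z)=|\det\hat P|\,\mathbf 1\{|z|\le1/\epsilon\}\sum_{\lambda\in\Lambda}b_\lambda(\tilde z).$$

The estimator $\hat\tau(x,w)$ is the following average over $\mathcal D^{(2)}$, clipped to $[-L,L]$:

$$\frac1N\sum_{i=1}^N\frac{b(Z_i)}{p_Z(Z_i)}\,Y_i.\tag{5}$$

**Properties of the estimator.** We first take $p_Z$ to be known, as it is for a randomized instrument.

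**Theorem 4.2 (Minimax rate).** *Let $N_1\ge N$ and fix $p_Z$ satisfying Assumption 4.4. For large $N$, uniformly over SCMs satisfying Assumptions 4.1–4.3,*

$$\sup_{(x,w)\in\Omega}\mathbb E\,|\hat\tau(x,w)-\tau(x,w)|^2\le C\epsilon^2.$$

*Hence the minimax risk over this class, if the class is nonempty, is of exact order*

$$N^{-\beta/(2\beta+2a+2d+3)}+R_N^{-1}.$$

*The order is the same whether or not the first stage is known.*

Theorems 4.1(a) and 4.2 also solve the design problem. Among all additive first stages with noise of order $a$, the best possible rate is $N^{-\beta/D}$. It is attained by $\pi(w)=(1,w)$ and $d+1$ multivariate Student instruments with at most $\nu_*$ degrees of freedom. Since $\nu_*>2$, these instruments can always have finite variance.

**Theorem 4.3 (Unknown instrument density).** *In Theorem 4.2, suppose that only the envelope $q$ is known, so that $p_Z$ may be arbitrarily rough. The same rate is attainable if $q$ is Gaussian, or Student with $\nu<\nu_*-1$ degrees of freedom.*

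## 5 Examples

Theorem 4.2 gives the following rates for every $k\ge d+1$.

| Instrument tails | $q(r)$ | Minimax rate |
|---|---|---|
| Student, $\nu\le\nu_*$ | $\langle r\rangle^{-k-\nu}$ | $N^{-\beta/D}$ |
| Student, $\nu>\nu_*$ | $\langle r\rangle^{-k-\nu}$ | $N^{-1/\nu}$ |
| Exponential | $e^{-r}$ | $1/\log N$ |
| Gaussian | $e^{-r^2/2}$ | $(\log N)^{-1/2}$ |

For instance, one covariate, Laplace noise and $\beta=2$ give the rate $N^{-2/13}$ for all $\nu\le6.5$. Appendix D verifies the next two comparisons.

**Linked data.** Suppose that $W$ is recorded with $Y$, $\mathbb E[Y^2\mid Z,W]$ is bounded, the first stage is known and the instruments are Student. A kernel estimator then attains $N^{-\beta/(2\beta+2a+d+3)}$. Unlinking replaces $d$ by $2d$ and adds the tail term.

**Bounded instruments.** Suppose that $p_Z$ is positive on the centered ball of large radius $R$ and zero outside it. Under Assumptions 4.1–4.3, the largest $L^2(\Omega)$ distance between CAPCEs that give the same data distribution is of exact order $1/R$.

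## 6 Conclusion

Unlinked samples can reveal effect heterogeneity when subgroups respond to different combinations of the instruments. For linear first stages we obtained the exact identification condition and the exact rate. The doubling of the covariate dimension applies to all instruments. With Gaussian or exponential tails the rate is only logarithmic, so recording covariates with the outcome is then especially valuable.

Some questions remain open. We have not characterized identification for nonlinear first stages, where part (b) of Theorem 3.1 does not apply. The estimator uses the constants of the model class and is not adaptive. When $p_Z$ is unknown and rough, we have not determined the rate for Student tails with $\nu\ge\nu_*-1$.

## References

- Angrist, J. and Krueger, A. (1992). The effect of age at school entry on educational attainment. *JASA* 87.
- Candès, E. and Donoho, D. (2002). Recovering edges in ill-posed inverse problems: optimality of curvelet frames. *Ann. Statist.* 30.
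- Chen, X. and Christensen, T. (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quantitative Economics* 9.
- Cross, P. and Manski, C. (2002). Regressions, short and long. *Econometrica* 70.
- D'Haultfœuille, X., Gaillac, C. and Maurel, A. (2022). Partially linear models under data combination. arXiv:2204.05175.
- Duchi, J., Jordan, M. and Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA* 113.
- Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.
- Gautier, E. and Hoderlein, S. (2015). A triangular treatment effect model with random coefficients in the selection equation. arXiv:1109.0362.
- Hall, P. and Horowitz, J. (2005). Nonparametric methods for inference in the presence of instrumental variables. *Ann. Statist.* 33.
- Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.
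- Hoderlein, S., Klemelä, J. and Mammen, E. (2010). Analyzing the random coefficient model nonparametrically. *Econometric Theory* 26.
- Holzmann, H. and Meister, A. (2020). Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli* 26.
- Kawakami, Y., Kuroki, M. and Tian, J. (2023). Instrumental variable estimation of average partial causal effects. *ICML*.
- Kawakami, Y., Kuroki, M. and Tian, J. (2024). Identification and estimation of conditional average partial causal effects via instrumental variable. *UAI*. arXiv:2401.11130.
- Kechris, A. (1995). *Classical Descriptive Set Theory*. Springer.
- Korostelev, A. and Tsybakov, A. (1993). *Minimax Theory of Image Reconstruction*. Springer.
- Newey, W. and Powell, J. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.
- Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.
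- Shen, Z., Chen, Z., Meunier, D., Steinwart, I., Gretton, A. and Li, Z. (2025). Nonparametric instrumental variable regression with observed covariates. arXiv:2511.19404.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wong, W. H. (2022). An equation for the identification of average causal effect in nonlinear models. *Statistica Sinica* 32.
- Zhao, Q. et al. (2019). Two-sample instrumental variable analyses using heterogeneous samples. *Statistical Science* 34.

## Appendix A. Proof of Theorem 3.1

For $M\in C_c^\infty(\mathbb R)$ and bounded measurable $\phi$, write $M[\phi]=\int\phi(t)\,\mathcal F^{-1}M(t)\,dt$. Thus $M[e^{i\xi\cdot}]=M(\xi)$. The first lemma is the classical Fourier slice identity.

**Lemma A.1.** *Let $\mathcal Fb\in C_c^\infty(\mathbb R^k)$ and $p\ne0$, and let $V$ have a smooth characteristic function. Then*

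$$\int b(z)\,\mathbb E\phi(p^\top z+V)\,dz=M[\phi],\qquad M(\xi)=\mathcal Fb(\xi p)\,\mathbb Ee^{i\xi V}.$$

*Proof.* Each side integrates $\phi$ against a finite complex measure with Fourier transform $M$. ∎

The second lemma ensures that the whole law of $Y$ given $Z$ reveals nothing beyond $\mathcal Kg$. For $|t|\le1/6$, let $P_t$ have density $(1+3ty)/2$ on $[-1,1]$.

**Lemma A.2.** *Fix any first stage and any measurable $g$ with $|g|\le1/6$ and $\partial_xg$ bounded. Some SCM (1) has this first stage, this $g$, and $\mathbb P(Y\mid Z=z)=P_{\mathcal Kg(z)}$. Moreover, $\mathrm{KL}(P_t,P_{t'})\le6(t-t')^2$.*

*Proof.* The law $P_t$ has mean $t$ and density at least $1/4$. Its quantile function $Q(u,t)$ therefore has a bounded $t$-derivative. Take $u_Y$ uniform, $f_Y^1=Q(u_Y,g(X,W))$ and $f_Y^2=0$. The density is affine in $t$, so averaging over $(X,W)$ gives $P_{\mathcal Kg(z)}$. Finally, $\mathrm{KL}\le\chi^2\le9(t-t')^2\int_{-1}^1y^2dy$. ∎

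By Fubini's theorem, some unit vector $\mathbf e$ has $\rho(W):=\mathbf e^\top\pi(W)\ne0$ almost surely. Write $\pi=\rho\,(\mathbf e+\theta)$ with $\theta(w)\in\mathbf e^\perp$. Separation means that $\theta$ is injective on a Borel set of full measure.

**Part (a).** Let $\bar g$ be the difference of the functions $g$ of two SCMs as in Definition 1. The operator $\mathcal K$ depends only on $\mathbb P(X,W\mid Z)$, so $\mathcal K\bar g$ is almost everywhere constant by (2). Put

$$G_w(t)=\mathbb E[\bar g(f(\rho(w)t,w,H,u_X),w)\mid W=w].$$

Then $\mathcal K\bar g(z)=\mathbb E\,G_W((\mathbf e+\theta(W))^\top z)$.

Take $A\in C_c^\infty(\mathbb R\setminus\{0\})$ and $B\in C_c^\infty(\mathbf e^\perp)$, and define $b$ by $\mathcal Fb(\xi\mathbf e+\eta)=A(\xi)B(\eta/\xi)$. Then $\int b=0$, and Lemma A.1 with $V=0$ gives

$$0=\int b\,\mathcal K\bar g=\mathbb E\{B(\theta(W))\,A[G_W]\}.$$

Since $B$ is arbitrary, $\mathbb E\{A[G_W]\mid\theta(W)\}=0$. An injective Borel map on a Borel subset of $\mathbb R^d$ has a Borel inverse (Kechris, 1995, §15.A). Hence $W$ is almost surely a function of $\theta(W)$, and $A[G_w]=0$ for almost every $w$.

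Apply this to countably many $A$ whose inverse transforms are $L^1$-dense among those of all admissible $A$. For almost every $w$, the Fourier transform of $G_w$ is then supported at zero. So $G_w$ is almost everywhere a polynomial, which is constant because $G_w$ is bounded. By completeness, $\bar g(\cdot,w)$ is constant.

**Part (b).** Let $\varphi(\xi,w)=\mathbb E[e^{i\xi(\alpha(w)+V)}\mid W=w]$. The sets

$$S_n=\{w:|\rho(w)|\ge1/n,\ |\varphi(\xi,w)|\ge1/2\text{ for all }|\xi|\le1/n\}$$

increase to a set of full measure. If $\theta$ were injective on each $S_n$ outside a null set, $\pi$ would separate the covariates. So for some $n$, conditionally on $W\in S_n$, the variable $W$ is not almost surely a function of $\theta(W)$. For a suitable Borel set $E$, the function

$$v(w)=\mathbf 1_{S_n}(w)\{\mathbf 1_E(w)-\mathbb P(W\in E\mid\theta(W)=\theta(w),W\in S_n)\}$$

is therefore not almost surely zero. It satisfies $\mathbb E[v(W)\mid\theta(W)]=0$.

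On $S_n$, put $\xi_w=1/(n^2\rho(w))$, so that $0<|\xi_w|\le1/n$. Define

$$g(x,w)=\tfrac1{12}\,v(w)\operatorname{Re}\{e^{i\xi_wx}/\varphi(\xi_w,w)\},$$

with $g=0$ off $S_n$. Then $|g|\le1/6$. Also, $\partial_xg$ is bounded, and $\partial_xg(\cdot,w)\not\equiv0$ wherever $v(w)\ne0$. However,

$$\mathcal Kg(z)=\tfrac1{12}\,\mathbb E\big[v(W)\cos\{(\mathbf e+\theta(W))^\top z/n^2\}\big]=0.$$

Apply Lemma A.2 to $g$ and $-g$.

**Part (c).** Let $k\le d$. On a nonempty open subset of the given set, $\theta$ is continuously differentiable with constant rank at most $k-1<d$. By the rank theorem, it is a coordinate projection in suitable local coordinates. By Fubini's theorem, every set of full measure contains two points of one fiber. For $\pi(w)=(1,w)$ we may take $\theta(w)=w$. ∎

## Appendix B. Proof of Theorem 4.1

All hypotheses are built with Lemma A.2. Thus $|Y|\le1$, and the law of $\mathcal D^{(1)}$ is the same under all of them. In each part, $c_2$ is small enough that $|g|\le1/6$ and $\|g\|_{C^s}\le L$.

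**Part (a).** Let $h=N^{-1/D}$. Choose a nonzero $\psi\in C_c^\infty(0,1)$ with $|\mathcal F\psi(\xi)|\le C|\xi|^a$, such as a high derivative of a bump. Choose a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $|\chi|\le1$. For each grid cube of side $h$ in $\Omega$, define

$$\psi_{jl}(x,w)=\psi(x/h-j)\,\chi(w/h-l).$$

The number of cubes is of order $h^{-d-1}$. For signs $\zeta_{jl}$, put $g_\zeta=c_2h^s\sum\zeta_{jl}\psi_{jl}$.

Let $F_w(t)=p_W(w)\,\mathbb E[\psi((t+V)/h)\mid W=w]$. Then $|\mathcal FF_w(\xi)|\le L_0h|\mathcal F\psi(h\xi)||\xi|^{-a}$. Plancherel's identity gives $\|F_w\|_2^2\le Ch^{2a+1}$ and $\|F_w'\|_2^2\le Ch^{2a-1}$. On any interval $I$ of length $h$,

$$\sup_IF_w^2\le2h^{-1}\int_IF_w^2+2h\int_I(F_w')^2.$$

Summing over adjacent intervals gives $\sum_jF_w(t-jh)^2\le Ch^{2a}$ for *every* $t$. Now

$$\mathcal K\psi_{jl}(z)=\int\chi(w/h-l)\,F_w(m(z,w)-jh)\,dw.$$

By the Cauchy–Schwarz inequality, whatever $m$ and $z$ are,

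$$\sum_j\{\mathcal K\psi_{jl}(z)\}^2\le Ch^{2a+2d}\quad\text{for every }l.\tag{6}$$

For an arbitrary first stage, independence of $W$ and $Z$ gives $\sum_j|\mathcal K\psi_{jl}(z)|\le\|\psi\|_\infty L_0h^d$. So (6) holds with $a=0$.

By (6) and Markov's inequality, at least half of the pairs $(j,l)$ have $\mathbb E\{\mathcal K\psi_{jl}(Z)\}^2\le Ch^{2a+2d+1}$. Flipping the sign of such a pair changes the law of the data by a Kullback–Leibler divergence of at most

$$Cc_2^2Nh^{2s+2a+2d+1}=Cc_2^2\le1/2.$$

We conclude by Assouad's argument (Tsybakov, 2009). Under uniform random signs, Pinsker's inequality shows that any estimator misclassifies each such sign with probability at least $1/4$. Each error costs at least $c_2^2h^{2s}\|\partial_x\psi_{jl}\|_2^2=ch^{2\beta+d+1}$ in squared loss. The squared risk is therefore at least $ch^{2\beta}$.

For the remaining parts, take $R\ge R_N$. Let $\mathcal E$ be the event that $|Z_i|\le R$ throughout $\mathcal D^{(2)}$. Its probability is at least $(1-1/N)^N\ge1/4$.

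**Part (b).** Choose a nonzero real $v\in C_c^\infty((1/4,3/4)^d)$ with $\int v\pi\,dw=0$. Choose a real $S\in C_c^\infty(\mathbb R)$ with $S(t)=t$ on $[-L,L]$, and write $S(t)=\int\check S(\xi)e^{i\xi t}d\xi$. Define the real function

$$g(x,w)=c_2v(w)\int\check S(\xi)\,\frac{e^{i\xi(x-\alpha(w))/R}}{\Phi(\xi/R,w)}\,d\xi.$$

Its $C^s$ norm is $O(c_2)$ uniformly in $R\ge1$, since $\check S$ is a Schwartz function and $\|1/\Phi(\xi,\cdot)\|_{C^s}\le C\langle\xi\rangle^a$. For $|z|\le R$,

$$\mathcal Kg(z)=c_2\int v(w)\,S(\pi(w)^\top z/R)\,dw=0.$$

As $R\to\infty$, the function $R\,\partial_xg$ converges to $c_2v/p_W$ uniformly on $\Omega$. So $\|\partial_xg\|_{L^2(\Omega)}\ge c/R$ for $R\ge R_0$, say. Take $R=\max(R_N,R_0)$. On $\mathcal E$, the data have the same law under $g$ and under $0$. One of the two risks is therefore at least $c/R_N$.

**Part (c).** Let $R=R_N$ and $T=N^{1/(2s+2\kappa)}$. For a nonzero real $v\in C_c^\infty((1/4,3/4)^d)$, put

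$$g(x,w)=c_2T^{-s}v(w)\operatorname{Re}\{e^{ix/R+iTw_1}/\Phi(1/R,w)\}.$$

Then $\|g\|_{C^s}=O(c_2)$. The identity $2(\operatorname{Re}y)^2=|y|^2+\operatorname{Re}y^2$ and one integration by parts in $w_1$ give $\|\partial_xg\|_{L^2(\Omega)}\ge cT^{-s}/R$ for large $T$. Also,

$$\mathcal Kg(z)=c_2T^{-s}\operatorname{Re}\int v(w)\,e^{im(z,w)/R}e^{iTw_1}dw.$$

For $|z|\le R$, the function $ve^{im(z,\cdot)/R}$ is bounded in $C^\kappa$. Integrating by parts $\kappa$ times gives $|\mathcal Kg(z)|\le Cc_2N^{-1/2}$. Conditionally on $\mathcal E$, the divergence between the data under $g$ and under $0$ is at most $Cc_2^2\le1/2$. The two-point bound gives the claim. ∎

## Appendix C. Proof of Theorem 4.2

The lower bound is Theorem 4.1(a) and (b). For the upper bound, note that $\epsilon\to0$, $h^s=\epsilon h$ and $N\ge h^{-D}$. All constants are uniform over the class and over $(x,w)\in\Omega$.

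### C.1 Preliminaries

We have $\sigma_\lambda=\max\{(\epsilon/\lambda)^{1/s},(\lambda h)^{\beta/s}\}\le1$ on $\Lambda$. With $\beta\delta\le1$, this gives

$$c_1h\le h_\lambda\le c_1,\qquad\lambda h_\lambda\le c_1,\qquad\sum_{\lambda\in\Lambda}\sigma_\lambda^t\le C_t\quad(t>0),\qquad\sum_{\lambda\in\Lambda}\lambda h_\lambda^s\le C\epsilon.\tag{7}$$

**Lemma C.1.** *For large $N$ and $|z|\le1/\epsilon$,*

$$Np_Z(z)\ge c\,\epsilon^{-\nu_*}\langle z\rangle^{-k-\nu_*}.\tag{8}$$

*Proof.* Let $\Gamma(r)=r^kq(r)$. The function $\log\Gamma(e^t)$ is concave and $\int\Gamma(e^t)dt<\infty$, so its slope is eventually below a negative constant. Hence $\mathbb P(|Z|>r)\le C\Gamma(r)$ for large $r$. Since $1/\epsilon\le R_N$, we obtain $N\Gamma(1/\epsilon)\ge c$.

The function $N\Gamma(r)(\epsilon r)^{\nu_*}$ is thus at least $c$ at $r=1/\epsilon$. At $r=1$ it is at least $q(1)$. Its logarithm is concave in $\log r$, so it is bounded below on $[1,1/\epsilon]$. For $|z|\le1$, use the monotonicity of $q$. ∎

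Fix an integer $J>s+1$. Write $\|M\|_\lambda=\|M(\lambda\,\cdot)\|_{H^J}$ and $\omega_\lambda=\min(\lambda,\lambda^{-\beta})$.

**Lemma C.2.** *If $M$ is smooth and supported in $\{\lambda/4\le|\xi|\le4\lambda\}$, then*

$$|M[\phi]|\le C\|M\|_\lambda\min\{\|\phi\|_\infty,\lambda^{-s}\|\phi\|_{C^s}\}.$$

*Moreover, $\big|\sum_{\lambda\in\Lambda}M_\lambda[\phi]-\phi'(0)\big|\le C\epsilon\|\phi\|_{C^s}$.*

*Proof.* With $\check M=\mathcal F^{-1}\{M(\lambda\,\cdot)\}$, we have $M[\phi]=\int\check M(t)\phi(t/\lambda)dt$. The Cauchy–Schwarz inequality gives $\int|\check M|\langle t\rangle^s\le C\|M\|_\lambda$. All moments of $\check M$ vanish, so we may subtract the Taylor polynomial of $\phi$ at zero. This proves the first claim.

In particular, $|M_\lambda[\phi]|\le C\omega_\lambda\|\phi\|_{C^s}$. The sum over all dyadic $\lambda$ telescopes to $\phi'(0)$. The terms with $\lambda<\epsilon$ or $\lambda>1/h$ total at most $C\epsilon\|\phi\|_{C^s}$. ∎

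### C.2 Accuracy of Stage 1

Let $\hat\vartheta$ be the fitted coefficient vector and $\vartheta$ the corresponding Taylor coefficients of $(\alpha,\pi)$. Define

$$\Delta=1+h^{-s}|\hat\vartheta-\vartheta|,\qquad e_\lambda^2=\frac{\langle\lambda\rangle^{2a}}{\lambda}\int_{I_\lambda}|\hat\Phi_\lambda(\xi)-\Phi(\xi,w)|^2d\xi.$$

On $\{|w'-w|\le h\}$, the errors of $\hat\alpha$ and $\hat\pi$ are $O(h^s\Delta)$. The error of $\nabla\hat\pi(w)$ is $O(\epsilon\Delta)$.

**Lemma C.3.** *$\mathbb E\Delta^2\le C$, and $\mathbb Ee_\lambda^2\le C\langle\lambda\rangle^2h^{2s}$ for $\lambda\in\Lambda$.*

*Proof.* Assumption 4.2 at $\xi=0$ bounds $p_W$ above and below, and bounds $\mathbb E[V^2\mid W]$. Selection on $|Z|\le1$ does not change the law of $(V,W)$.

The regressors are bounded, and their expected Gram matrix is at least $cN_1h^d$ times the identity. By Bernstein's inequality, outside an event of probability $Ce^{-cNh^d}$, the empirical Gram matrix obeys the same kind of bound and each half has at least $cN$ points. The exceptional event is negligible, since $\Delta\le Ch^{-s}$, $e_\lambda\le C$ and $Nh^d\ge h^{d-D}$. Off that event, least squares has conditional bias $O(h^s)$ and variance $O(1/(Nh^d))=O(h^{2s})$. Projection does not increase the error. This proves the first claim.

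Now condition on the first half. A residual in the second half equals $V$ plus a function of $(W,Z)$ of size $O(h^s\Delta)$. Since $Z$ is independent of $(V,W)$, the conditional mean of $\tilde\Phi(\xi)$ is

$$\int K_h(w'-w)\,\Phi(\xi,w')\{1+O(|\xi|h^s\Delta)\}\,dw'=\Phi(\xi,w)+O(\langle\xi\rangle^{1-a}h^s\Delta).$$

Its variance is $O(1/(Nh^d))$, and $\langle\lambda\rangle^{2a}/(Nh^d)\le Ch^{2s}$. Finally, $\Phi(\cdot,w)$ belongs to the class used to define $\hat\Phi_\lambda$. Passing to a nearest point therefore at most doubles the $L^2(I_\lambda)$ error. ∎

Let $\mathcal G=\{\epsilon\Delta\le c_0\}$ for a small constant $c_0$. By Markov's inequality, $\mathbb P(\mathcal G^c)\le C\epsilon^2$. In Sections C.3 and C.4 we condition on $\mathcal D^{(1)}$ and work on $\mathcal G$.

### C.3 Bias

**Local coordinates.** Letting $w'\to w$ in Assumption 4.3 shows that the smallest singular value of $[\pi(w),\nabla\pi(w)]$ is bounded below. So $\hat P$ and $\hat P^{-1}$ are bounded, and $\langle\tilde z\rangle\asymp\langle z\rangle$. Let $\rho(w')$ be the first coordinate of $\hat P^{-1}\pi(w')$. Where it is nonzero, write

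$$\hat P^{-1}\pi(w')=\rho(w')\,(1,\theta(w'),\theta^\perp(w')),\qquad\theta(w')\in\mathbb R^d.$$

Put $\bar x(w')=\alpha(w')+\rho(w')(x-\hat\alpha(w))$. Then

$$\alpha(w')+\pi(w')^\top z=\bar x(w')+\{\hat P^{-1}\pi(w')\}^\top\tilde z.$$

At $w'=w$, the quantities $\rho-1$, $\theta$, $\theta^\perp$ and $\bar x-x$ are $O(h^s\Delta)$. The matrices $\nabla\theta-I$ and $\nabla\theta^\perp$ are $O(\epsilon\Delta)$ there.

Choose a small radius $r_0<1/4$, then $c_1$ small relative to $r_0$, then $c_0$ small relative to $c_1$. On the ball $U$ of radius $r_0$ about $w$, we then have

$$|\rho-1|,\ \|\nabla\theta-I\|,\ \|\nabla\theta^\perp\|\le1/4.$$

Thus $\theta$ is a $C^{s+1}$ diffeomorphism of $U$ onto a set containing the centered ball of radius $2c_1$. It vanishes at a point $w^*$ with $|w^*-w|=O(h^s\Delta)$.

By (4),

$$\mathcal Fb_\lambda(\xi\hat P^{-1}\pi(w'))=A_\lambda(\rho\xi)\,K_{h_\lambda}(\theta)\,\chi_0(|\theta^\perp|/h_\lambda),$$

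and the left side is zero where $\rho=0$. If it is nonzero, the lines spanned by $\pi(w')$ and $\pi(w)$ make an angle $O(c_1)$. Assumption 4.3 then forces $w'\in U$. On $U$, the inequality $|\theta|\le h_\lambda$ implies $|\theta^\perp|\le Cc_0h+h_\lambda/3\le h_\lambda$. So the factor $\chi_0$ can be dropped.

Since $\int b_\lambda=0$, equation (2) and Lemma A.1 give

$$T_\lambda:=|\det\hat P|\int b_\lambda(\tilde z)\mu(z)\,dz=\int_UK_{h_\lambda}(\theta(w'))\,F_\lambda(w')\,dw',\tag{9}$$

where

$$F_\lambda(w')=\{A_\lambda(\rho(w')\,\cdot)\,\Phi(\cdot,w')\}\big[g(\bar x(w')+\cdot\,,w')\big].$$

**Smoothness of $F_\lambda$.** Consider $(\xi,w')\mapsto A_\lambda(\rho(w')\lambda\xi)\,\Phi(\lambda\xi,w')$. It is supported in $1/4\le|\xi|\le4$. Each of its $\xi$-derivatives has $C^s(U)$ norm $O(\lambda)$, because the factor $\langle\lambda\rangle^a$ from $1/\hat\Phi_\lambda$ cancels the factor $\langle\lambda\rangle^{-a}$ from $\Phi$.

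Its inverse transform in $\xi$, evaluated at $t$, therefore has $C^s(U)$ norm $O(\lambda\langle t\rangle^{-2})$. Also, $w'\mapsto g(\bar x(w')+t/\lambda,w')$ is bounded in $C^s(U)$, uniformly in $t$. Integrating the product over $t$ gives the first bound below, and Lemma C.2 gives the second:

$$\|F_\lambda\|_{C^s(U)}\le C\lambda,\qquad\|F_\lambda\|_\infty\le C\omega_\lambda.\tag{10}$$

**Evaluation of $T_\lambda$.** Change variables to $\theta$ in (9). The Jacobian is bounded in $C^s$. The moment conditions on $K$ give

$$T_\lambda=F_\lambda(w^*)/|\det\nabla\theta(w^*)|+O(\lambda h_\lambda^s).$$

Since $\det\nabla\theta(w^*)=1+O(\epsilon\Delta)$, (10) yields

$$T_\lambda=F_\lambda(w)+O(\lambda h_\lambda^s+\lambda h^s\Delta+\omega_\lambda\epsilon\Delta).$$

In $F_\lambda(w)$, replace $\rho(w)$ by $1$ and $\bar x(w)$ by $x$. By Lemma C.2, this costs $O(\lambda h^s\Delta)$. The multiplier becomes $M_\lambda+M_\lambda\{\Phi(\cdot,w)/\hat\Phi_\lambda-1\}$.

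After rescaling $\xi$ by $\lambda$, the second summand has $L^2$ norm $O(\lambda e_\lambda)$ and $H^{Js}$ norm $O(\lambda)$. The interpolation inequality $\|\cdot\|_{H^J}\le\|\cdot\|_{L^2}^{\beta/s}\|\cdot\|_{H^{Js}}^{1/s}$ and Lemma C.2 bound its contribution by $C\omega_\lambda e_\lambda^{\beta/s}$.

Sum over $\Lambda$, using (7), Lemma C.2 and $\sum_\Lambda\lambda h^s\le2\epsilon$. We obtain

$$\Big|\sum_\Lambda T_\lambda-\tau(x,w)\Big|\le C\epsilon\Delta+C\sum_\Lambda\omega_\lambda e_\lambda^{\beta/s}.\tag{11}$$

By Lemma C.3 and Jensen's inequality, $e_\lambda^{\beta/s}$ has root mean square at most $C\epsilon\langle\lambda\rangle^{\beta/s}$. The dyadic series $\sum\omega_\lambda\langle\lambda\rangle^{\beta/s}$ converges because $s>1$. So the right side of (11) has root mean square $O(\epsilon)$.

### C.4 Variance and Truncation

Put

$$B_\lambda=\lambda\max(1,\lambda)^ah_\lambda^{-d},\qquad r_\lambda=1/(\lambda h_\lambda),\qquad y=\lambda/\epsilon\ge1.$$

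By (7), $r_\lambda\ge\max(1,1/\lambda)$. The function $\mathcal Fb_\lambda(\lambda\xi,\eta/r_\lambda,\eta^\perp/r_\lambda)$ is supported in a fixed compact set, and each of its derivatives is $O(B_\lambda)$. Hence, for every $n$ and all $(t,t')\in\mathbb R\times\mathbb R^{k-1}$,

$$|b_\lambda(t,t')|\le C_nB_\lambda\,\lambda\,r_\lambda^{1-k}\,(1+\lambda|t|+|t'|/r_\lambda)^{-n}.$$

It follows that, for every $p\ge0$,

$$\int b_\lambda^2\langle\tilde z\rangle^p\,d\tilde z\le C_pB_\lambda^2h_\lambda^{-1}r_\lambda^{p-k},\qquad\int|b_\lambda|\langle\tilde z\rangle^p\,d\tilde z\le C_pB_\lambda r_\lambda^p.\tag{12}$$

**Variance.** Take $p=k+\nu_*$. Substitute $h_\lambda=c_1y^{-1/s}\sigma_\lambda^\delta$ and $\epsilon r_\lambda=1/(yh_\lambda)$, and use $\beta\nu_*=2s+2a+2d+1$. This gives

$$\begin{aligned}\epsilon^{\nu_*}\int b_\lambda^2\langle\tilde z\rangle^{k+\nu_*}d\tilde z&\le C\epsilon^2\max(1,\lambda)^{2a}\,y^{(2s+2d+1-\beta\nu_*)/s}\,\sigma_\lambda^{-\delta(2d+1+\nu_*)}\\&=C\epsilon^2\sigma_\lambda^{2a-\delta(2d+1+\nu_*)}\le C\epsilon^2\sigma_\lambda^a.\end{aligned}$$

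By Minkowski's inequality and (7),

$$\epsilon^{\nu_*}\int b^2\langle z\rangle^{k+\nu_*}dz\le C\epsilon^2.\tag{13}$$

With (8), the conditional variance of (5) is at most $LN^{-1}\int b^2/p_Z\le C\epsilon^2$.

**Truncation.** Since $|\mu|\le\sqrt L$, the second bound in (12) gives

$$\Big|\int b\mu-\sum_\Lambda T_\lambda\Big|\le C_p\sum_\Lambda B_\lambda(\epsilon r_\lambda)^p.$$

From $\sigma_\lambda\ge y^{-1/s}$ we get $h_\lambda\ge c_1y^{-(1+\delta)/s}$. Since $\delta\le\beta/2$, it follows that $\epsilon r_\lambda\le Cy^{-\beta/(2s)}$ and $B_\lambda\le C\epsilon y^{1+a+d}$. For large $p$ the sum is geometric, so

$$\Big|\int b\mu-\sum_\Lambda T_\lambda\Big|\le C\epsilon.\tag{14}$$

**Conclusion.** The conditional mean of (5) is $\int b\mu$. By (11), (14) and the variance bound, the event $\mathcal G$ contributes $O(\epsilon^2)$ to the mean squared error. Clipping does not increase the error. The event $\mathcal G^c$ contributes at most $4L^2\,\mathbb P(\mathcal G^c)=O(\epsilon^2)$. ∎

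## Appendix D. Proofs of Theorem 4.3 and the Comparisons

**Proof of Theorem 4.3.** Take $\epsilon=N^{-\beta/D}$ in the Student case and $\epsilon=(\log N)^{-1/2}$ in the Gaussian case. Each has the order of the rate in Theorem 4.2. In both cases there is $\iota>0$ such that

$$Np_Z(z)\ge c\,\epsilon^{-\nu_*}\langle z\rangle^{1+\iota-k-\nu_*}\quad\text{for }|z|\le1/\epsilon.\tag{15}$$

The construction of $b$ does not use $p_Z$, and (11), (13) and (14) still hold. It remains to estimate $\int b\mu$, which we do with minimax linear weights, as in Hirshberg and Wager (2021).

Let $\mathcal H$ consist of the functions $z\mapsto G(p^\top z)$, where $|p|\le L$, $|G|\le3L$ and $G$ is $L$-Lipschitz. By (2), $\mu$ is an average of members of $\mathcal H$. Replace (5) by $\sum\gamma_iY_i$, where $\gamma$ minimizes the strictly convex criterion

$$\sup_{\phi\in\mathcal H}\Big(\sum_i\gamma_i\phi(Z_i)-\int b\phi\Big)^2+L\sum_i\gamma_i^2.$$

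Given $\mathcal D^{(1)}$ and the instruments, this criterion bounds the mean squared error about $\int b\mu$. Its minimum is at most its value at $\gamma_i^0=b(Z_i)/(Np_Z(Z_i))$.

On the shell $2^j\le\langle z\rangle<2^{j+1}$, the logarithm of the $t$-covering number of $\mathcal H$ in supremum norm is at most $C2^j/t$. Dudley's entropy bound (van der Vaart and Wellner, 1996, §2.2) shows that the supremum of the Rademacher process with weights $\gamma_i^0$ on this shell has root mean square at most $C2^{j/2}\{\sum_{\text{shell}}(\gamma_i^0)^2\}^{1/2}$.

Symmetrize, sum over shells and apply the Cauchy–Schwarz inequality. On $\mathcal G$, the conditional expectation of the criterion at $\gamma^0$ is at most

$$\frac CN\int\frac{b(z)^2\langle z\rangle^{1+\iota}}{p_Z(z)}\,dz\le C\epsilon^2,$$

by (13) and (15). The proof ends as in Section C.4. ∎

**Linked data.** Put $T=\alpha(W)+\pi(W)^\top Z-x$. Its conditional density satisfies $p(t\mid W)\ge c\langle t\rangle^{-1-\nu}$. Let $\psi=\mathcal F^{-1}\{i\xi\chi_0(h\xi)/\Phi(\xi,w)\}$, and average $YK_h(W-w)\psi(T)/p(T\mid W)$ over the sample.

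Since $\int\psi=0$, the term $f_Y^2$ contributes nothing to the mean. Split $\psi$ into dyadic bands. The argument for (10), with $\rho=1$ and $\bar x=x$, gives a smoothing bias $O(\lambda h^s)$ on band $\lambda$. With Lemma C.2, the total bias is $O(h^\beta)$. The variance is at most

$$CN^{-1}h^{-d}\int\psi^2\langle t\rangle^{1+\nu}dt\le CN^{-1}h^{-d-2a-3}.$$

Take a dyadic $h\asymp N^{-1/(D-d)}$. ∎

**Bounded instruments.** Appendix B(b) gives two SCMs with the same data distribution whose CAPCEs are $c/R$ apart. Conversely, two SCMs in the class with the same data distribution share $\alpha$, $\pi$ and $\Phi$, and share $\mu$ on the ball. Construct $b$ from the true first stage with $\epsilon=1/R$, so that $\Delta=1$ and $e_\lambda=0$. The bounds (11) and (14) do not use the law of $Z$. They place both CAPCEs within $C/R$ of $\int b\mu$ at every point of $\Omega$. ∎
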